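# Approximating A-Optimal Subsampling Probabilities within a Factor $(1-\epsilon)p$ Is as Hard as Rectangular Matrix Multiplication in Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a generalized linear model with $N$ observations and $p$ covariates, direct calculation of the A-optimal subsampling probabilities requires the full information matrix. Random projections have been proposed to avoid this cost. We study how much statistical efficiency any such shortcut can guarantee. The algorithms considered are randomized, use rational operations and comparisons on real numbers, and take square roots only at the output. Both the operation count and the efficiency are measured in the worst case over the data. For linear, logistic and Poisson regression with $N\asymp p^a$, $a>1$, we prove that keeping the asymptotic mean squared error within a factor $(1-\epsilon)p$ of its minimum costs as much as multiplying a $p\times N$ matrix by an $N\times p$ matrix, up to a factor $p^{o(1)}$. This is also the cost of the exact probabilities. The bound applies even if only one observation has to be drawn. In contrast, Lewis weights attain the factor $(1+\epsilon)p$ with $(Np+p^3)(\log N)^{O(1)}$ operations. Both results extend to the Gaussian linear model in which the dispersion parameter is also estimated.

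**Keywords:** Algebraic complexity, Generalized linear models, Lewis weights, Optimal subsampling, Randomized algorithm.

## 1. Introduction

Fitting a model to a subsample saves time only if the subsample can be chosen cheaply. Wang et al. [19] found the probabilities that minimize the asymptotic mean squared error (MSE) of the weighted subsample estimator in logistic regression, and Ai et al. [2] treated generalized linear models (GLMs). These A-optimal probabilities involve the norms $\|\mathbf M^{-1}\mathbf x_i\|$, where $\mathbf M$ is the information matrix of the full data. Classical matrix multiplication produces them in $O(Np^2)$ operations.

For leverage scores, the corresponding cost can be avoided. Drineas et al. [12] approximated all of them to small relative error with $(Np+p^3)(\log N)^{O(1)}$ operations, whatever the values in the data. They combined a Subsampled Randomized Hadamard Transform (SRHT) with a Johnson-Lindenstrauss Transform (JLT). Lee, Schifano and Wang [13] carried this construction over to A-optimality, and their FASA algorithms performed well in simulations. Their accuracy bound is additive and depends on the singular values of the design. It leaves open whether FASA, or any other algorithm of similar cost, can guarantee a nearly optimal MSE for every data set.

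We answer this question in terms of the cost of matrix multiplication, for algorithms built from rational operations and comparisons and charged their worst-case operation count. Let $N\asymp p^a$ with $a>1$. In linear, logistic and Poisson regression, every guarantee from exact optimality to $(1-\epsilon)p$ times the optimal MSE has the same cost up to $p^{o(1)}$. That cost is the cost of a $p\times N$ by $N\times p$ matrix product. A guarantee of $(1+\epsilon)p$ is available at the cost of FASA, up to logarithmic factors. So the best guarantee at that cost is asymptotically $p$, unless such products can be computed in almost linear time.

The closest earlier lower bounds come from algebraic complexity. Baur and Strassen [6] and Bürgisser et al. [10] reduced matrix multiplication to exact problems of linear algebra. Andrews [4], building on Andrews and Forbes [5], showed that every nonzero polynomial vanishing on matrices of low rank is as hard as a square matrix product of comparable size. Our proof extends that argument to cross products of tall matrices, and then shows that even a very inefficient sampler must in effect compute such a polynomial. Musco et al. [16] derived hardness of spectral sums and leverage scores from triangle detection. Their results concern errors that shrink polynomially with the dimension, while the factor allowed here grows with it. The upper bound adapts the Lewis weight iteration of Cohen and Peng [11].

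Section 2 describes the statistical and computational models. Section 3 states the lower bound and the algorithm that complements it. Section 4 works out an example for FASA, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Materials.

## 2. Models and Optimal Subsampling Probabilities

Write the full data as $\mathcal D_N=\{(\mathbf x_i,y_i):i=1,\dots,N\}$, where $\mathbf x_i\in\mathbb R^p$ has first element one, and let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]^{\mathrm T}$. A subsample of size $n$ is drawn with replacement using probabilities $\boldsymbol\pi=(\pi_1,\dots,\pi_N)$, and it is fitted with weights $1/\pi_i$.

### 2.1. Optimal subsampling probability in generalized linear models

We consider linear, logistic and Poisson regression with canonical links, so the mean function $\dot\psi(t)$ is $t$, $e^t/(1+e^t)$ or $e^t$. Let $\hat{\boldsymbol\beta}$ be the maximum likelihood estimator (MLE) from the full data, and put

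$$e_i=y_i-\dot\psi(\hat{\boldsymbol\beta}^{\mathrm T}\mathbf x_i),\qquad w_i=\ddot\psi(\hat{\boldsymbol\beta}^{\mathrm T}\mathbf x_i),\qquad \mathbf M=\sum_{i=1}^Nw_i\mathbf x_i\mathbf x_i^{\mathrm T}.$$

Call the data *admissible* if $\mathbf X$ has full column rank, $\hat{\boldsymbol\beta}$ exists, and some $e_i$ is nonzero. The A-optimality criterion of [2, 19] is the asymptotic MSE $n^{-1}\sum_i s_i^2/\pi_i$, where

$$s_i=|e_i|\,\|\mathbf M^{-1}\mathbf x_i\|.\tag{1}$$

If $\sigma$ is estimated together with $\boldsymbol\beta$ in the Gaussian linear model, the criterion in [13] has the same form with

$$s_i=\left\{e_i^2\|\mathbf M^{-1}\mathbf x_i\|^2+\frac{(e_i^2-\hat\sigma^2)^2}{4N^2\hat\sigma^2}\right\}^{1/2},\qquad \hat\sigma^2=\frac1N\sum_{i=1}^Ne_i^2.\tag{2}$$

In either case the minimum is attained at $\pi_i\propto s_i$. We assess other probabilities by the ratio

$$\mathcal E(\boldsymbol\pi)=\frac{\sum_i s_i^2/\pi_i}{(\sum_i s_i)^2}\ \ge 1,\tag{3}$$

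in which terms with $s_i=0$ are omitted. It is the factor by which $n$ must be enlarged to match the optimal asymptotic MSE.

### 2.2. Algorithms and their cost

An algorithm receives $\mathcal D_N$. It also receives $\hat{\boldsymbol\beta}$ and all $e_i$, $w_i$ and $\sqrt{w_i}$ at no charge, so the lower bound does not arise from pilot estimation.

A deterministic algorithm is a computation tree. Each step applies $+,-,\times$ or $\div$ to inputs, earlier results or arbitrary real constants, or branches on the sign of such a value. On admissible data the algorithm never divides by zero, and it ends by naming $N$ of its values $o_1,\dots,o_N\ge0$, not all zero. These define $\pi_i\propto\sqrt{o_i}$. A randomized algorithm draws a tree, together with its constants, independently of the data. Its *cost* $T$ is the largest number of steps on any path.

The exact calculation is of this type, with $o_i=s_i^2$. So are Algorithms 1–4 of [13], when run with the supplied residuals and weights and with any default output in degenerate cases.

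We say that an algorithm has *factor* $K$ if

$$\mathcal E(\mathbf E\boldsymbol\pi)\le K\quad\text{for all admissible data of size }N\times p,\tag{4}$$

where the expectation is over the randomness of the algorithm. This is a weak requirement, which makes the lower bound stronger. In particular it covers two cases.

- If $\mathcal E(\boldsymbol\pi)\le K$ with probability at least $\rho$ for every admissible data set, then the algorithm has factor $K/\rho$. Indeed, $\mathbf E\boldsymbol\pi\ge\rho\,\mathbf E(\boldsymbol\pi\mid\text{success})$ entrywise, and $\mathcal E$ is convex.
- An algorithm may draw one index without ever forming probabilities. Taking $(o_i)$ to be the indicator of that index makes $\mathbf E\boldsymbol\pi$ its sampling distribution.

Let $\underline R(d,N,d)$ be the border rank of the product of a $d\times N$ matrix and an $N\times d$ matrix. Explicitly, let $\mathbf S$ be a $d\times d$ matrix of variables and let $\mathbf U,\mathbf V$ be $N\times d$ matrices of variables. Then $\underline R(d,N,d)$ is the least $R$ such that $\operatorname{tr}(\mathbf S\mathbf U^{\mathrm T}\mathbf V)$ is a limit of sums of $R$ products of three complex linear forms, one in each matrix.

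For $N\asymp p^a$, both $\underline R(p,N,p)$ and the number of real operations needed for this product equal $p^{\omega(a)+o(1)}$. The exponent $\omega(a)$ is unchanged when the three dimensions are permuted [7, 9, 15]. For $a\ge1$ it is at least $a+1$, and recent work [3, 18] gives $\omega(a)\le a+1+1/(4a)$.

## 3. Limits of Fast Approximation of Subsampling Probability

The theorems in this section hold for the scores (1) in each of the three regression models, and for the scores (2) in the Gaussian linear model.

### 3.1. Lower bound for factors below $p$

**Theorem 1.** *Let $N\ge32p$ be even, let $N_1=\lfloor N/8\rfloor-3p$, and let $d$ be an integer with $1\le d\le(p-2)/4$. Every algorithm of Section 2.2 with factor $K<p-4d-1$ has cost*

$$T\ \ge\ \frac1{18}\,\underline R(d,N_1,d).$$

The proof uses data containing $k=p-4d-1$ groups of observations. The scores of these groups are governed by $k$ coefficients in the regression of one covariate on the others. We start from a random design in which all $k$ coefficients vanish, and perturb one of them very slightly. Nearly all of the optimal probability then belongs to the corresponding group. An algorithm that cannot afford the matrix product behaves almost identically before and after the perturbation, so on average it gives that group probability at most about $1/k$.

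**Remark 1.** Suppose that, with probability at least $\rho$, an algorithm estimates every $\|\mathbf M^{-1}\mathbf x_i\|$ within a factor $C$ in both directions. Substituting the estimates into (1) gives $\mathcal E(\boldsymbol\pi)\le C^2$ on that event. Theorem 1 therefore applies whenever $C^2<\rho(p-4d-1)$. In particular, it applies to any version of Theorem 3 of [13] that would guarantee constant relative error for all designs.

### 3.2. Subsampling probability approximation with factor $p$

Put $\mathbf a_i=e_i\mathbf x_i$ for the scores (1), and $\mathbf a_i=(e_i\mathbf x_i^{\mathrm T},\,e_i^2-\hat\sigma^2)^{\mathrm T}$ for the scores (2). Let $p'$ be the dimension of $\mathbf a_i$, which is $p$ or $p+1$. In both cases $s_i=\|\mathbf B\mathbf a_i\|$ for a matrix $\mathbf B$ that does not depend on $i$.

Algorithm 1 makes no attempt to estimate $\mathbf B$. It uses the SRHT and the JLT to approximate the $\ell_1$ Lewis weights [14] of the vectors $\mathbf a_i$, following the iteration in [11].

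---

**Algorithm 1** Lewis weight based approximation for (1) and (2)

Fix $\gamma\in(0,1/2]$. Let $\mathcal G$ consist of the numbers $(\gamma/N)\exp(l\gamma/2)$, $l=0,1,\dots$, that do not exceed 4. Start from $v_1=\dots=v_N=1$.

1. Let $\mathbf A_v$ have rows $\mathbf a_i^{\mathrm T}/\sqrt{v_i}$. Draw an SRHT $\mathbf T_1$ and a JLT $\mathbf T_2$, and form $\mathbf F=\mathbf T_2\{(\mathbf T_1\mathbf A_v)^+\}^{\mathrm T}$, where $+$ denotes the pseudoinverse.
2. Replace each $v_i$ by the smallest element of $\mathcal G$ whose square is at least $\|\mathbf F\mathbf a_i\|^2$, or by the largest element if there is none.
3. After $I=\lceil\log_2\{\gamma^{-1}\log(N/\gamma)\}\rceil$ rounds of Steps 1 and 2, return $\pi_i=v_i/\sum_jv_j$.

---

**Theorem 2.** *Fix $\epsilon,\delta\in(0,1)$ and take $\gamma=\log(1+\epsilon)/17$. With the transform sizes given in Appendix B, Algorithm 1 has cost $(Np+p^3)(\log N)^{O(1)}$. For every admissible data set, it satisfies*

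$$\mathcal E(\boldsymbol\pi)\le(1+\epsilon)p'$$

*with probability at least $1-\delta$.*

### 3.3. Cost as a function of the factor

The two bounds combine as follows.

**Theorem 3.** *Fix $a>1$ and $\epsilon\in(0,1)$, and let $p\to\infty$ with $N$ even and $N\asymp p^a$. Let $T_K$ be the least cost of an algorithm of Section 2.2 with factor $K$.*

*(i) Uniformly over $1\le K\le(1-\epsilon)p$, we have $T_K=p^{\omega(a)+o(1)}$.*

*(ii) If $a\ge2$ and $K\ge(1+\epsilon)p$, then $T_K\le Np(\log N)^{O(1)}$.*

Part (i) includes $K=1$. Thus, accepting an MSE almost $p$ times the optimum saves no power of $p$ over the exact calculation.

**Remark 2.** Part (i) requires no hypothesis about $\omega(a)$. The two parts give different exponents precisely when $\omega(a)>a+1$, which we do not prove. An algorithm with factor $0.99p$ and cost $(Np+p^3)(\log N)^{O(1)}$ would show that $\omega(2)=3$, whereas the bound in [3, 18] is $25/8$. More modestly, any such algorithm with cost $O(Np^{2-c})$, $c>0$, yields a matrix multiplication algorithm that is polynomially faster than the classical one.

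## 4. An example

The sensitivity behind Theorem 1 is already visible for FASA in simple linear regression. Let $N\ge16$ be a power of two and let $\mathbf x_i=(1,\eta^2z_i)^{\mathrm T}$ with $\eta>0$. The observations are of three kinds.

- The first $N/2$ have $y_i=0$ and fixed values $z_i$ that sum to zero and are not all zero.
- Four have $(z_i,y_i)=(\pm\eta,\pm1)$.
- The others have $z_i=0$, with $y_i=1$ and $y_i=-1$ equally often.

Then $\hat{\boldsymbol\beta}=\mathbf 0$ and $\mathbf M=\operatorname{diag}(N,\eta^4\|\mathbf z\|^2)$. The scores (1) are zero for the first kind, of order $1/\eta$ for the second, and equal to $1/N$ for the third. As $\eta\to0$, each of the four special observations has optimal probability tending to $1/4$.

Now run FASA with the exact residuals and with fixed transforms $\mathbf T_1,\mathbf T_2$. It uses $\pi_i\propto|e_i|\,\|\mathbf T_2\widetilde{\mathbf M}^{-1}\mathbf x_i\|$, where $\widetilde{\mathbf M}=(\mathbf T_1\mathbf X)^{\mathrm T}\mathbf T_1\mathbf X$. Let $\widetilde{\mathbf G}$ be the Gram matrix of $\mathbf T_1[\mathbf 1,\mathbf z]$ at $\eta=0$. Suppose that $\widetilde{\mathbf G}$ is nonsingular and not exactly diagonal, and that the second column of $\mathbf T_2$ is nonzero. For all $N/2$ observations with nonzero residual,

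$$\eta^2\widetilde{\mathbf M}^{-1}\mathbf x_i\longrightarrow\big(0,(\widetilde{\mathbf G}^{-1})_{21}\big)^{\mathrm T}\ne\mathbf 0 .$$

Each of them therefore receives probability tending to $2/N$, and

$$\mathcal E(\boldsymbol\pi)\longrightarrow4\cdot\frac{(1/4)^2}{2/N}=\frac N8 .$$

This limit is the same however small the distortion of $\mathbf T_1$ may be. On these data, Algorithm 1 has $\mathcal E(\boldsymbol\pi)\le2(1+\epsilon)$ with probability at least $1-\delta$.

## 5. Conclusion

For worst-case counts of rational operations, we determined the exponent of approximating A-optimal subsampling probabilities at every factor up to $(1-\epsilon)p$. It equals the exponent of computing them exactly. At factor $(1+\epsilon)p$, the two transforms used in FASA suffice once they are directed at Lewis weights. A-optimal probabilities thus differ from leverage scores, for which the same transforms give nearly exact answers on all data.

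The hard data sets are badly conditioned, and many of their residuals are zero or very small. The results are consistent with the good performance of FASA on the simulated designs in [13]. They also leave room for iterative methods whose cost grows with the conditioning of the data.

Two questions remain. One is how the cost must grow with the conditioning, since our compactness argument gives no explicit rate. The other is whether Theorem 1 remains true when square roots may be taken at intermediate steps.

---

# Supplementary Materials

## Appendix A. Proof of Theorem 1

Throughout this appendix,

$$q=p-2,\qquad t=4d-2,\qquad k=q-1-t=p-4d-1\ge1,\qquad m=N_1+2q .$$

Transposes of complex matrices are taken without conjugation.

### Appendix A.1. Preliminaries

Consider the complex polynomials in a given finite set of variables that can be computed with at most $L$ multiplications, when affine combinations are free. They have degree at most $2^L$. Let $\mathcal C_L$ be their closure under convergence of coefficients.

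Before taking the closure, this set is the image of a polynomial map, whose arguments are the coefficients of the affine combinations. By Chevalley's theorem it is constructible, so $\mathcal C_L$ is Zariski closed. Membership in $\mathcal C_L$ is preserved by scaling, by adding a constant, and by affine substitutions for the variables.

We use two known results.

**Lemma 1.** *(Borel's fixed point theorem, Theorem 10.4 of [8]) Let a connected solvable linear algebraic group act on a finite-dimensional complex vector space by a rational representation. Every invariant Zariski closed cone containing a nonzero vector contains a common eigenvector of the group.*

The eigenvalue is a character of the group. Characters equal one on unitriangular groups, and they are Laurent monomials on the group of invertible diagonal matrices.

**Lemma 2.** *(Baur and Strassen [6]; see Lemma 2.5 of [4]) If a polynomial can be computed with $L$ multiplications, then all its first partial derivatives can be computed together with $3L$ multiplications.*

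### Appendix A.2. Polynomials that vanish on cross products of low rank

Let $\mathcal O$ be the set of pairs $(\mathbf A,\mathbf B)$ of complex $m\times q$ matrices, both of full column rank, such that $\mathbf A^{\mathrm T}\mathbf B$ has rank $2d-1$.

**Lemma 3.** *If a nonzero $f(\mathbf A,\mathbf B)\in\mathcal C_L$ vanishes on $\mathcal O$, then $\underline R(d,N_1,d)\le6L$.*

Step 1 below reduces $f$ to a function of $\mathbf A^{\mathrm T}\mathbf B$ while retaining the long dimension $N_1$. Steps 2–4 adapt the arguments of [4, 5].

*Proof. Step 1.* Split the rows into blocks of sizes $q,N_1,q$, writing $\mathbf A=(\mathbf A_1;\mathbf A_2;\mathbf A_3)$ and likewise for $\mathbf B$. A block lower unitriangular matrix $g$ acts by $(\mathbf A,\mathbf B)\mapsto(g\mathbf A,g^{-\mathrm T}\mathbf B)$. This action preserves $\mathbf A^{\mathrm T}\mathbf B$ and $\mathcal O$. The elements of $\mathcal C_L$ that vanish on $\mathcal O$ form an invariant Zariski closed cone. By Lemma 1, we may assume that $f$ itself is invariant.

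Suppose that $\mathbf A_1$ and $\mathbf B_3$ are invertible. The element with blocks $g_{21}=-\mathbf A_2\mathbf A_1^{-1}$, $g_{31}=-\mathbf A_3\mathbf A_1^{-1}$ and $g_{32}=\mathbf 0$ sends the pair to

$$\big((\mathbf A_1;\mathbf 0;\mathbf 0),\ (\mathbf A_1^{-\mathrm T}\mathbf A^{\mathrm T}\mathbf B;\mathbf B_2;\mathbf B_3)\big).$$

Next apply the element whose only nonzero off-diagonal block is $g_{32}=(\mathbf B_2\mathbf B_3^{-1})^{\mathrm T}$. It replaces $\mathbf B_2$ by zero and changes nothing else. Hence

$$f(\mathbf A,\mathbf B)=f\big((\mathbf A_1;\mathbf 0;\mathbf 0),(\mathbf A_1^{-\mathrm T}\mathbf A^{\mathrm T}\mathbf B;\mathbf 0;\mathbf B_3)\big).\tag{A.1}$$

Choose a point where $f\ne0$ and $\mathbf A_1,\mathbf B_3$ are invertible, and fix these two blocks. For a $q\times q$ matrix $\mathbf P$, define

$$\varphi(\mathbf P)=f\big((\mathbf A_1;\mathbf 0;\mathbf 0),(\mathbf A_1^{-\mathrm T}\mathbf P;\mathbf 0;\mathbf B_3)\big).$$

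By (A.1), $\varphi\neq0$. It has two further properties.

(a) It vanishes on all matrices of rank at most $2d-1$. For rank exactly $2d-1$ the argument of $f$ lies in $\mathcal O$, and smaller ranks follow by continuity.

(b) As a polynomial in $(\mathbf P,\mathbf A_2,\mathbf B_2)$, the function $\varphi(\mathbf P+\mathbf A_2^{\mathrm T}\mathbf B_2)$ belongs to $\mathcal C_L$. Indeed, by (A.1) it equals $f\big((\mathbf A_1;\mathbf A_2;\mathbf 0),(\mathbf A_1^{-\mathrm T}\mathbf P;\mathbf B_2;\mathbf B_3)\big)$.

*Step 2.* The polynomials of degree at most $2^L$ satisfying (a) and (b) form a Zariski closed cone. It is invariant under $\varphi(\mathbf P)\mapsto\varphi(g\mathbf Pg')$ for invertible $g,g'$, because

$$g(\mathbf P+\mathbf A_2^{\mathrm T}\mathbf B_2)g'=g\mathbf Pg'+(\mathbf A_2g^{\mathrm T})^{\mathrm T}(\mathbf B_2g').$$

Apply Lemma 1 with $g$ lower triangular and $g'$ upper triangular. We obtain a nonzero $\varphi$ satisfying (a) and (b), and integers $\lambda_1,\dots,\lambda_q$, such that

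$$\varphi\{g\operatorname{diag}(c_1,\dots,c_q)g'\}=\varphi(\mathbf I)\prod_{j=1}^qc_j^{\lambda_j}\tag{A.2}$$

for all lower unitriangular $g$, upper unitriangular $g'$ and nonzero $c_j$. Matrices of this form are dense, so $\varphi(\mathbf I)\ne0$. Normalize it to one.

Since $\varphi$ is a polynomial, all $\lambda_j\ge0$, and (A.2) extends to $c_j=0$. At least $2d$ of the $\lambda_j$ are positive. Otherwise the diagonal matrix with ones at the positive exponents and zeros elsewhere would contradict (a). We can therefore choose a set $\mathcal J\subset\{d+1,\dots,q\}$ of size $d$ on which $\lambda_j>0$.

*Step 3.* Let $\mathbf S$ be a $d\times d$ matrix of variables and let $\mathbf U,\mathbf V$ be $N_1\times d$ matrices of variables. Index the rows of $\mathbf S$ and the columns of $\mathbf V$ by $\mathcal J$. Form $\mathbf P_\varepsilon$ from the identity matrix by placing $\varepsilon\mathbf S$ in rows $\mathcal J$ and columns $1,\dots,d$, and placing $\mathbf U^{\mathrm T}\mathbf V$ in rows $1,\dots,d$ and columns $\mathcal J$. This is an affine substitution in (b), so $\varphi(\mathbf P_\varepsilon)\in\mathcal C_L$ for each $\varepsilon$.

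The Schur complement of the leading $d\times d$ block equals $\mathbf I-\varepsilon\mathbf S\mathbf U^{\mathrm T}\mathbf V$ on $\mathcal J\times\mathcal J$ and agrees with the identity elsewhere. For small $\varepsilon$, Gaussian elimination thus has pivots $1-\varepsilon(\mathbf S\mathbf U^{\mathrm T}\mathbf V)_{jj}+O(\varepsilon^2)$ for $j\in\mathcal J$, and all other pivots equal one. By (A.2),

$$\lim_{\varepsilon\to0}\frac{1-\varphi(\mathbf P_\varepsilon)}{\varepsilon}=\sum_{j\in\mathcal J}\lambda_j(\mathbf S\mathbf U^{\mathrm T}\mathbf V)_{jj}.$$

The degrees are bounded, so the coefficients converge as well. Rescaling the rows of $\mathbf S$ gives $\operatorname{tr}(\mathbf S\mathbf U^{\mathrm T}\mathbf V)\in\mathcal C_L$.

*Step 4.* Let $F(\mathbf S,\mathbf U,\mathbf V)$ be computable with $L$ multiplications. By Lemma 2, its derivatives with respect to $\mathbf S$, evaluated at $\mathbf S=\mathbf 0$, are computable with $3L$ multiplications. For polynomials $u,v$ in $(\mathbf U,\mathbf V)$, the part of $uv$ that is bilinear in $(\mathbf U,\mathbf V)$ is

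$$u_{00}v_{11}+v_{00}u_{11}+u_{10}v_{01}+v_{10}u_{01},$$

where the subscripts give the degrees in $\mathbf U$ and $\mathbf V$. By induction, the bilinear parts of all the derivatives lie in the span of $6L$ products of a linear form in $\mathbf U$ with a linear form in $\mathbf V$. The trilinear part of $F$ therefore has rank at most $6L$. Letting $F$ tend to $\operatorname{tr}(\mathbf S\mathbf U^{\mathrm T}\mathbf V)$ proves the lemma. $\square$

### Appendix A.3. Designs with vanishing regression coefficients

Partition a $2m\times q$ matrix as $\mathbf Z=[\mathbf Z_1,\mathbf Z_2,\mathbf v]$, with $t$, $k$ and one columns. Let $\theta=(\mathbf H,\mathbf g,\mathbf r,\mathbf b)$, where $\mathbf H$ is $2m\times(q-1)$, the vectors $\mathbf g,\mathbf r$ have length $2m$, and $\mathbf b$ has length $t$. Define $\mathbf Z(\theta)$ by

$$[\mathbf Z_1,\mathbf Z_2]=\{(\mathbf g^{\mathrm T}\mathbf r)\mathbf I-\mathbf g\mathbf r^{\mathrm T}\}\mathbf H,\qquad \mathbf v=\mathbf Z_1\mathbf b+\mathbf r .$$

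Then $[\mathbf Z_1,\mathbf Z_2]^{\mathrm T}\mathbf r=\mathbf 0$. For real $h$ and $1\le j\le k$, obtain $\mathbf Z^{h,j}(\theta)$ from $\mathbf Z(\theta)$ by adding $h$ times column $j$ of $\mathbf Z_2$ to $\mathbf v$.

Whenever $\theta$ is random, its entries are independent standard normal variables. Almost surely, the matrix in braces has rank $2m-1$ and $\mathbf r\neq\mathbf 0$, so $\mathbf Z(\theta)$ and all $\mathbf Z^{h,j}(\theta)$ have full column rank. Regressing the last column of $\mathbf Z=\mathbf Z^{h,j}(\theta)$ on the other columns leaves the residual $\mathbf r$. The coefficients on $\mathbf Z_2$ are $h$ in position $j$ and zero elsewhere. Block inversion gives

$$\{(\mathbf Z^{\mathrm T}\mathbf Z)^{-1}\}_{q,t+l}=-\frac{h\,\mathbb 1(l=j)}{\|\mathbf r\|^2},\qquad l=1,\dots,k.\tag{A.3}$$

**Lemma 4.** *Assume that $6L<\underline R(d,N_1,d)$. If $f(\mathbf Z)\in\mathcal C_L$ is nonzero, then $f\{\mathbf Z(\theta)\}\ne0$ almost surely.*

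*Proof.* Otherwise the polynomial $f\{\mathbf Z(\theta)\}$ vanishes for all complex $\theta$. Then $f$ vanishes at every complex $\mathbf Z$ of full column rank for which

$$[\mathbf Z_1,\mathbf Z_2]^{\mathrm T}(\mathbf v-\mathbf Z_1\mathbf b)=\mathbf 0\quad\text{for some }\mathbf b.\tag{A.4}$$

To see this, take $\mathbf r=\mathbf v-\mathbf Z_1\mathbf b\ne\mathbf 0$, $\mathbf H=[\mathbf Z_1,\mathbf Z_2]$, and any $\mathbf g$ with $\mathbf g^{\mathrm T}\mathbf r=1$.

Make the invertible linear substitution

$$\mathbf Z=\frac1{\sqrt2}\begin{bmatrix}\mathbf A+\mathbf B\\ \mathrm i(\mathbf A-\mathbf B)\end{bmatrix},\qquad\text{so that}\qquad \mathbf Z^{\mathrm T}\mathbf Z=\mathbf A^{\mathrm T}\mathbf B+\mathbf B^{\mathrm T}\mathbf A .$$

For $(\mathbf A,\mathbf B)\in\mathcal O$, the matrix $\mathbf Z$ has full column rank because $\mathbf A$ does, and $\mathbf Z^{\mathrm T}\mathbf Z$ has rank at most $2(2d-1)=t$. If its leading $t\times t$ block $\mathbf Z_1^{\mathrm T}\mathbf Z_1$ is invertible, then the Schur complement of that block is zero. In that case (A.4) holds with $\mathbf b=(\mathbf Z_1^{\mathrm T}\mathbf Z_1)^{-1}\mathbf Z_1^{\mathrm T}\mathbf v$, and $f(\mathbf Z)=0$.

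Such pairs are dense in $\mathcal O$. Given $(\mathbf A,\mathbf B)\in\mathcal O$, there are invertible $q\times q$ matrices $g,g'$ for which $g^{\mathrm T}\mathbf A^{\mathrm T}\mathbf Bg'$ has ones at the positions $(l,2d-1+l)$, $l=1,\dots,2d-1$, and zeros elsewhere. The sum of this matrix and its transpose has an invertible leading $t\times t$ block. Thus the value of $\det(\mathbf Z_1^{\mathrm T}\mathbf Z_1)$ at $(\mathbf Ag,\mathbf Bg')$ is a nonzero polynomial in $(g,g')$. It is therefore nonzero at invertible pairs arbitrarily near $(\mathbf I,\mathbf I)$.

By continuity, the substituted polynomial vanishes on all of $\mathcal O$. It is a nonzero element of $\mathcal C_L$, which contradicts Lemma 3. $\square$

The next lemma makes this conclusion uniform in $f$.

**Lemma 5.** *Assume that $6L<\underline R(d,N_1,d)$ and fix $\delta>0$. As $h\to0$,*

$$\sup_{0\ne f\in\mathcal C_L}\ \max_{1\le j\le k}\ \mathbf P\Big(\big|f\{\mathbf Z^{h,j}(\theta)\}-f\{\mathbf Z(\theta)\}\big|\ge\delta\,\big|f\{\mathbf Z(\theta)\}\big|\Big)\longrightarrow0 .$$

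*Proof.* If not, there are a fixed $j$ and sequences $h_l\to0$ and $f_l$ along which the probability stays bounded away from zero. Scale each $f_l$ so that its coefficient vector has unit norm. After passing to a subsequence, $f_l$ converges to a nonzero $f\in\mathcal C_L$. Both $f_l\{\mathbf Z^{h_l,j}(\theta)\}$ and $f_l\{\mathbf Z(\theta)\}$ then converge to $f\{\mathbf Z(\theta)\}$, which is almost surely nonzero by Lemma 4. The indicator of the event tends to zero almost surely, and dominated convergence gives a contradiction. $\square$

### Appendix A.4. Construction of the data

Let $J$ be uniform on $\{1,\dots,k\}$ and independent of $\theta$.

**Lemma 6.** *Fix one of the models and criteria in Section 2.1, and fix $h\ne0$ and $\delta>0$. There are data sets $\mathcal D(\mathbf Z)$ of size $N\times p$, and disjoint index sets $I_1,\dots,I_k$, with the following properties.*

*(i) For real $\mathbf Z$ of full column rank, $\mathcal D(\mathbf Z)$ is admissible, and every input supplied to the algorithm is an affine function of $\mathbf Z$.*

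*(ii) For the data $\mathcal D\{\mathbf Z^{h,J}(\theta)\}$, the share $\Gamma=\sum_{i\in I_J}s_i/\sum_{i=1}^Ns_i$ satisfies $\mathbf E\Gamma\ge1-\delta$.*

*Proof.* Let $\mathbf z_l^{\mathrm T}$ be the rows of $\mathbf Z$, and let $\mathbf u_1,\dots,\mathbf u_q$ be the coordinate vectors of $\mathbb R^q$. Take $\eta,\tau>0$, and let $\mathbf D=\operatorname{diag}(1,\dots,1,\tau)$ be $q\times q$. The constants $\xi$ and $c$ are specified below. Each observation carries a label $\alpha\in\{-1,1\}$, and there are four types.

1. For each $l\le2m$ and each $\alpha,\alpha'\in\{-1,1\}$, one observation has covariates $(1,\alpha,\alpha'\xi\mathbf D\mathbf z_l)$.
2. For each $j\le k$ and each $\alpha,\alpha'\in\{-1,1\}$, one observation has covariates $(1,0,\alpha'\eta\mathbf u_{t+j})$. These four observations form $I_j$.
3. For each $\alpha$, one observation has covariates $(1,\alpha c,\mathbf 0)$.
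4. The remaining observations have covariates $(1,0,\mathbf 0)$, with the two labels used equally often.

The first three types use $8m+4k+2\le N$ observations, and the number remaining is even.

*Responses in linear and Poisson regression.* Take $\xi=1/2$ and $c=0$. In linear regression, set $y=0$ for type 1 and $y=\alpha$ for the other types. In Poisson regression, add one to these responses. The score equations hold at $\hat{\boldsymbol\beta}=\mathbf 0$, and all $w_i=1$.

*Responses in logistic regression.* Take $\zeta\in(0,1/2)$, and put $\beta_*=\log\{(1-\zeta)/\zeta\}$ and $\xi=\{4\zeta(1-\zeta)\}^{-1/2}$. Choose $c>0$ such that $c\,\dot\psi(\beta_*c)=4m\zeta$. Set $y=(1-\alpha)/2$ for type 3 and $y=(1+\alpha)/2$ for the other types.

At $\boldsymbol\beta=(0,\beta_*,\mathbf 0)$, type 1 has residual $\alpha\zeta$ and weight $\zeta(1-\zeta)$, and its total contribution to $\sum_ie_i\mathbf x_i$ is $(0,8m\zeta,\mathbf 0)$. Type 3 has residual $-\alpha\dot\psi(\beta_*c)$ and cancels this contribution. Types 2 and 4 have residual $\alpha/2$ and weight $1/4$, and each contributes zero. So the score equations hold at this $\boldsymbol\beta$.

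*Proof of (i).* In every model, summation over $\alpha'$ gives

$$\mathbf M=\begin{bmatrix}\mathbf M_0&\mathbf 0\\ \mathbf 0&\mathbf D\mathbf G\mathbf D\end{bmatrix},\qquad \mathbf G=\mathbf Z^{\mathrm T}\mathbf Z+4w_0\eta^2\sum_{j=1}^k\mathbf u_{t+j}\mathbf u_{t+j}^{\mathrm T}.$$

Here $w_0\in\{1,1/4\}$ is the weight of type 2, and $\mathbf M_0$ is a positive definite $2\times2$ matrix that does not depend on $\tau$. If $\mathbf Z$ has full column rank, then so does $\mathbf X$. The log-likelihood is then strictly concave, so the solutions above are the MLEs. The responses, MLE, residuals and weights do not depend on $\mathbf Z$, and the covariates are affine in $\mathbf Z$.

*Proof of (ii).* If the last $q$ covariates of observation $i$ are $\mathbf D\mathbf z$, then the last $q$ entries of $\mathbf M^{-1}\mathbf x_i$ are $\mathbf D^{-1}\mathbf G^{-1}\mathbf z$. Therefore

$$\lim_{\tau\to0}\tau s_i=|e_i|\,|\mathbf u_q^{\mathrm T}\mathbf G^{-1}\mathbf z|.\tag{A.5}$$

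This holds for (2) as well as (1), because the dispersion term does not depend on $\tau$.

For types 3 and 4 the limit is zero. For type 1 it is zero in linear and Poisson regression. In logistic regression it is $\frac12\{\zeta/(1-\zeta)\}^{1/2}|\mathbf u_q^{\mathrm T}\mathbf G^{-1}\mathbf z_l|$, which tends to zero with $\zeta$ because $\mathbf G$ does not depend on $\zeta$.

For $i\in I_j$, the limit (A.5) is $|e_i|\eta|(\mathbf G^{-1})_{q,t+j}|$, and $|e_i|$ is the same constant in all groups. As $\eta\to0$, we have $\mathbf G^{-1}\to(\mathbf Z^{\mathrm T}\mathbf Z)^{-1}$. By (A.3), the entry $(\mathbf G^{-1})_{q,t+j}$ has a nonzero limit exactly when $j=J$.

Hence $\Gamma\to1$ almost surely when first $\tau\to0$, then $\zeta\to0$ in the logistic case, and then $\eta\to0$. Applying Fatou's lemma to these successive limits, taken along sequences, gives fixed values of the parameters for which $\mathbf E\Gamma\ge1-\delta$. $\square$

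### Appendix A.5. Completion of the proof

Suppose that an algorithm has factor $K$ and that $18T<\underline R(d,N_1,d)$. We show that $K\ge k$. Fix $\delta\in(0,1)$ and put $L=3T$.

Consider any tree of depth at most $T$ whose inputs are affine functions of $\mathbf Z$. Represent every value in the tree by a numerator and a denominator, using the rules for fractions without cancellation. Each arithmetic step requires at most three multiplications of polynomials. All numerators and denominators therefore belong to $\mathcal C_L$. The number of nonconstant ones is bounded in terms of $N$, $p$ and $T$ only. Along the path executed on admissible data, no denominator vanishes.

By Lemma 5 and a union bound, we can choose $h\ne0$ so that the following event has probability at least $1-\delta$ over $(\theta,J)$:

> Every numerator or denominator $f$ in the tree, other than the zero polynomial, satisfies $f\{\mathbf Z(\theta)\}\neq0$ and $1-\delta<f\{\mathbf Z^{h,J}(\theta)\}/f\{\mathbf Z(\theta)\}<1+\delta$.

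The same $h$ works for every such tree and every choice of affine inputs. We may thus choose $\mathcal D(\cdot)$ afterwards, by applying Lemma 6 with this $h$.

Draw the tree of the algorithm independently of $(\theta,J)$. Let $\boldsymbol\pi^0$ be its output on $\mathcal D\{\mathbf Z(\theta)\}$, and let $\boldsymbol\pi$ be its output on $\mathcal D\{\mathbf Z^{h,J}(\theta)\}$. On the event above, all sign tests agree, so the two runs follow the same path. Each output $o_i$ is then zero in both runs, or changes by a factor between $1/\kappa$ and $\kappa$, where $\kappa=(1+\delta)/(1-\delta)$. After taking square roots and normalizing, $\pi_i\le\kappa\pi_i^0$ for all $i$.

The vector $\boldsymbol\pi^0$ is independent of $J$, and the sets $I_j$ are disjoint. Consequently,

$$\mathbf E\sum_{i\in I_J}\pi_i\ \le\ \delta+\kappa\,\mathbf E\sum_{i\in I_J}\pi_i^0\ \le\ \delta+\frac\kappa k.\tag{A.6}$$

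Now let $\bar{\boldsymbol\pi}=\mathbf E(\boldsymbol\pi\mid\theta,J)$. By the Cauchy-Schwarz inequality and (4),

$$\Big(\sum_{i\in I_J}s_i\Big)^2\le\Big(\sum_{i\in I_J}\bar\pi_i\Big)\sum_{i=1}^N\frac{s_i^2}{\bar\pi_i}\le K\Big(\sum_{i\in I_J}\bar\pi_i\Big)\Big(\sum_{i=1}^Ns_i\Big)^2 .$$

Lemma 6 and Jensen's inequality then give

$$\mathbf E\sum_{i\in I_J}\pi_i\ \ge\ \frac{\mathbf E\Gamma^2}K\ \ge\ \frac{(1-\delta)^2}K.\tag{A.7}$$

Combining (A.6) with (A.7) and letting $\delta\to0$ yields $K\ge k=p-4d-1$. $\square$

## Appendix B. Proof of Theorem 2

We use the standard guarantees for the two transforms. Matrices are padded with zero rows when $N$ is not a power of two.

**Lemma 7.** *(Tropp [17], Achlioptas [1]) Let $\gamma,\nu\in(0,1/2]$.*

*(i) For a fixed $N\times p'$ matrix $\mathbf A$, an SRHT with $r_1=O[\gamma^{-2}\{p'+\log(N/\nu)\}\log(p'/\nu)]$ rows satisfies*

$$e^{-\gamma/2}\mathbf A^{\mathrm T}\mathbf A\preceq(\mathbf T_1\mathbf A)^{\mathrm T}\mathbf T_1\mathbf A\preceq e^{\gamma/2}\mathbf A^{\mathrm T}\mathbf A$$

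*with probability at least $1-\nu$. Forming $\mathbf T_1\mathbf A$ takes $O(Np'\log N)$ operations.*

*(ii) A JLT with $r_2=O\{\gamma^{-2}\log(N/\nu)\}$ rows preserves the squared norms of $N$ fixed vectors within factors $e^{\pm\gamma/2}$, with probability at least $1-\nu$.*

Use these sizes with $\nu=\delta/(2I)$, and take $\mathbf T_1$ to be the identity if $r_1\ge N$.

*Cost.* The pseudoinverse can be found by Gaussian elimination with $O(r_1p^2)$ rational operations and tests. The elements of $\mathcal G$ and their square roots are constants, and $|\mathcal G|=O(\log N)$ for fixed $\gamma$. Each round therefore costs $O(Np\log N+r_1p^2+r_1r_2p+Npr_2)$. The output is $o_i=v_i^2$. This gives the stated cost.

*Convergence.* For a positive vector $v$, define

$$\mathbf H_v=\sum_i\frac{\mathbf a_i\mathbf a_i^{\mathrm T}}{v_i},\qquad \phi_i(v)=\mathbf a_i^{\mathrm T}\mathbf H_v^+\mathbf a_i,\qquad \Phi_i(v)=\max\{\sqrt{\phi_i(v)},\gamma/N\}.$$

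The numbers $\phi_i(v)/v_i$ are the leverage scores of $\mathbf A_v$. Each is at most one, and their sum is at most $p'$.

Let $\operatorname{dist}(v,v')=\max_i|\log(v_i/v_i')|$. If this distance is $\Delta$, then $e^{-\Delta}\mathbf H_{v'}\preceq\mathbf H_v\preceq e^{\Delta}\mathbf H_{v'}$. Hence $\operatorname{dist}\{\Phi(v),\Phi(v')\}\le\Delta/2$.

With probability at least $1-\delta$, the conclusions of Lemma 7 hold in every round. We work on this event. Then $\|\mathbf F\mathbf a_i\|^2$ is within $e^{\pm\gamma}$ of $\phi_i(v)$. Since $\phi_i(v)\le v_i\le4$, we have $\|\mathbf F\mathbf a_i\|\le2e^{\gamma/2}\le\max\mathcal G$, so the last clause of Step 2 is not used. The updated vector is thus within distance $\gamma$ of $\Phi(v)$.

Let $\Delta_l$ be the distance between $v$ and $\Phi(v)$ after $l$ rounds. Then $\Delta_0\le\log(N/\gamma)$ and $\Delta_{l+1}\le(\Delta_l+\gamma)/2+\gamma$. It follows that $\Delta_I\le2^{-I}\log(N/\gamma)+3\gamma\le4\gamma$. The final vector therefore satisfies

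$$\sqrt{\phi_i(v)}\le e^{4\gamma}v_i,\qquad v_i\le e^{8\gamma}\Big\{\frac{\phi_i(v)}{v_i}+\frac\gamma N\Big\}.\tag{B.1}$$

Summing the second inequality gives $\sum_iv_i\le e^{8\gamma}(p'+\gamma)\le e^{9\gamma}p'$.

*Efficiency.* We have $s_i=\|\mathbf B\mathbf a_i\|$, with $\mathbf B=\mathbf M^{-1}$ for (1) and $\mathbf B=\operatorname{diag}\{\mathbf M^{-1},1/(2N\hat\sigma)\}$ for (2). Put

$$Q=\sum_i\frac{s_i^2}{v_i}=\|\mathbf B\mathbf H_v^{1/2}\|_F^2 .$$

Each $\mathbf a_i$ lies in the range of $\mathbf H_v$, so (B.1) gives $s_i\le\sqrt{Q\,\phi_i(v)}\le e^{4\gamma}v_i\sqrt Q$. Hence

$$Q=\sum_is_i\,\frac{s_i}{v_i}\le e^{4\gamma}\sqrt Q\sum_is_i,$$

that is, $Q\le e^{8\gamma}(\sum_is_i)^2$. Finally,

$$\mathcal E(\boldsymbol\pi)=\frac{Q\sum_iv_i}{(\sum_is_i)^2}\le e^{17\gamma}p'=(1+\epsilon)p'.\qquad\square$$

## Appendix C. Proof of Theorem 3

Take $d=\lfloor\epsilon p/5\rfloor$. For large $p$, the assumptions of Theorem 1 hold, $p-4d-1>(1-\epsilon)p$, and $N_1\ge N/9$. Splitting a matrix product into blocks gives

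$$\underline R(p,N,p)\le9\lceil p/d\rceil^2\,\underline R(d,N_1,d).$$

So there is an absolute constant $c>0$ such that, for all large $p$ and all $K\le(1-\epsilon)p$,

$$T_K\ge c\,\epsilon^2\underline R(p,N,p)=p^{\omega(a)+o(1)}.$$

For the upper bound in (i), compute $o_i=s_i^2$ exactly. Forming $\mathbf M$ takes one $p\times N$ by $N\times p$ product. The positive definite matrix $\mathbf M$ can be inverted by block elimination in $p^{\omega(1)+o(1)}$ operations, and $\omega(1)\le\omega(a)$. Forming $\mathbf X\mathbf M^{-1}$ takes one $N\times p$ by $p\times p$ product, and the remaining work is $O(Np)$. Thus $T_K\le T_1\le p^{\omega(a)+o(1)}$.

For (ii), apply Theorem 2 with both of its parameters equal to $\epsilon/4$. By Section 2.2, Algorithm 1 then has factor at most $(1+\epsilon/4)(p+1)/(1-\epsilon/4)$, which is less than $(1+\epsilon)p$ for large $p$. Since $a\ge2$, we have $p^3=O(Np)$, and the cost is $Np(\log N)^{O(1)}$. $\square$
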